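\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\sX}{\mathsf X}\newcommand{\sY}{\mathsf Y}
\newcommand{\sA}{\mathsf A}\newcommand{\sE}{\mathsf E}
\newcommand{\sS}{\mathsf S}
\newcommand{\cP}{\mathcal P}\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\bmu}{{\boldsymbol\mu}}\newcommand{\bnu}{{\boldsymbol\nu}}
\newcommand{\bpi}{{\boldsymbol\pi}}\newcommand{\be}{{\boldsymbol e}}

\title{Exact Nash Equilibria and Their Mean-Field Limits\\
in Partially Observed Stochastic Games}
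\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mean-field equilibrium is usually justified by showing that it is nearly a
Nash equilibrium of a large finite game. We ask when it is a limit of exact
Nash equilibria, for discrete-time discounted games with private noisy
observations. We assume compact actions, bounded continuous costs, weakly
continuous transitions, and observation kernels that are continuous in total
variation. Under these conditions alone, symmetric Nash equilibria exist for
every number of agents, every mean-field equilibrium policy is approximately
Nash in large games, and all limits of asymptotically exact equilibria are
mean-field equilibria. We then consider time-dependent data that are
equicontinuous in the mean field, with a metric that discounts the future. For
a dense $G_\delta$ set of such games, every mean-field equilibrium flow is the
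limit of exact symmetric Nash equilibria. For time-invariant data and the
uniform metric, this statement fails on an open set. Finally, the approximate
Nash property persists when the deviating agent observes everything about the
other agents, provided that the squared Hellinger modulus of the kernels in the
mean field is $o(s)$. A modulus of order $s$ is not enough.
\end{abstract}

\section{Introduction}

This paper concerns discrete-time stochastic games with $N$ agents who are
coupled through the empirical distribution of their states, and who each
receive only a private noisy observation. As $N\to\infty$, one expects the
empirical distribution to become a deterministic flow of measures. A mean-field
equilibrium consists of such a flow and a policy that both responds optimally
to it and reproduces it. Our purpose is to relate these objects to the exact
Nash equilibria of the $N$-agent games.

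Mean-field games originate in the work of Huang, Malham\'e and Caines
\cite{HMC} and Lasry and Lions \cite{LL}. For diffusion models, Fischer
\cite{Fis} and Lacker \cite{Lac} identify the limits of $N$-agent equilibria.
Going in the other direction with exact equilibria is more delicate. Nutz, San
Martin and Tan \cite{NST} show that, in a game of optimal stopping, some
mean-field equilibria are such limits and others are not. For static anonymous
games, Carmona and Podczeck \cite{CP20,CP21} prove generic existence and
asymptotic implementation results for pure equilibria of large finite games.
Generic stability of mean-field equilibria under changes of the mean-field
model, in the sense going back to Fort \cite{Fort}, is studied by Neumann
\cite{Neu} and by Bressan and Nguyen \cite{BN}.

Less is known under partial observation. Continuous-time models are treated in
\cite{SC,ZZY}, learning with finitely many agents in \cite{YAY}, and
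cooperative problems in \cite{SSY,BK}. The closest work, and our starting point,
is that of Saldi, Ba\c{s}ar and Raginsky \cite{SBR}. They prove that a
mean-field equilibrium exists under the continuity conditions used here,
together with local compactness and moment conditions. They then prove that its
policy is approximately Nash under three more hypotheses: the policy is
deterministic and continuous; the observations do not depend on the mean field;
and the cost and the transition kernel are uniformly continuous in the mean
field, the latter in total variation. Their risk-sensitive extension
\cite{SBR2} also uses a moment condition, a deterministic continuous policy,
and observations that do not depend on the mean field.

We improve the approximation theorem of \cite{SBR} in three ways. Throughout,
actions are compact, costs are bounded and continuous, transitions are weakly
continuous, and observation kernels are continuous in total variation.
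\begin{enumerate}
\item Theorem~\ref{thm:limit} removes all the other hypotheses just listed. It
also gives exact equilibria for every $N$ and a converse limit theorem.
\item Theorem~\ref{thm:exact}, our main result, replaces approximate equilibria
by exact ones. Among games with time-dependent data that are equicontinuous in
the mean field, and for a discounted metric, it is a generic property that
\emph{every} equilibrium flow is the limit of exact symmetric Nash equilibria.
No monotonicity, smoothness or uniqueness is required. The time-invariant
analogue is false, because a strict mean-field equilibrium can unravel by
backward induction in every large finite population. Still, any game with
finitely many equilibrium flows has one that is such a limit.
\item Theorem~\ref{thm:informed} lets the deviating agent see the states,
observations and past actions of all other agents, a type of deviation set
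aside in \cite{SBR}. It requires a Hellinger condition whose order cannot be
improved.
\end{enumerate}

We do not pass to beliefs. Instead, a policy is represented by the law it
generates when its observations are replaced by pure noise. This combines the
change of measure of Witsenhausen \cite{Wit} with the distributional strategies
of Milgrom and Weber \cite{MW}, as is done for teams in \cite{Yuk}. Our
existence statements are applications of that method. The coupling in
Section~\ref{sec:proof}, including the averaging of policies over agents, is
close to the one that Bayraktar and Kara \cite{BK} use for a Lipschitz team
problem. The main new step is Proposition~\ref{prop:pin}. There we freeze the
data near a given equilibrium flow and add a small cost that is monotone in the
sense of \cite{LL}. This forces an exact equilibrium of each large finite game
to lie near that flow.

Sections~\ref{sec:finite} and \ref{sec:mfg} describe the two models, and
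Section~\ref{sec:proof} proves Theorem~\ref{thm:limit}.
Sections~\ref{sec:exact} and \ref{sec:informed} treat exact equilibria and
informed deviations. Section~\ref{sec:examples} contains the examples.

\smallskip
\noindent\textbf{Notation.}
For a Polish space $\sE$, the set $\cP(\sE)$ of Borel probability measures
carries the weak topology. We write $\mu(f)=\int f\,d\mu$ and
$\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$. The supremum norm is $\|\cdot\|_\infty$.
On the state space $\sX$ we fix a complete compatible metric $d\le1$. The
associated Wasserstein distance $W$ of order one is a complete metric for
$\cP(\sX)$, and $W(\mu,\nu)\le\|\mu-\nu\|$. The space of flows
$\cM=\cP(\sX)^\infty$ has the metric
$D(\bmu,\bnu)=\sum_{t\ge0}2^{-t-1}W(\mu_t,\nu_t)$.

\section{The Finite-Agent Game}\label{sec:finite}

Fix Polish spaces $\sX,\sY,\sA$ of states, observations and actions, an initial
law $m_0\in\cP(\sX)$, and $\beta\in(0,1)$. A \emph{game} is a sequence
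$G=(p_t,r_t,c_t)_{t\ge0}$ of measurable maps
\[
p_t:\sX\times\sA\times\cP(\sX)\to\cP(\sX),\quad
r_t:\sX\times\cP(\sX)\to\cP(\sY),\quad
c_t:\sX\times\sA\times\cP(\sX)\to\mathbb R,
\]
with $\sum_t\beta^t\|c_t\|_\infty<\infty$. It is \emph{time-invariant} if these
maps do not depend on $t$, as in \cite{SBR}.

A \emph{policy} $\pi\in\Pi$ is a sequence of stochastic kernels $\pi_t$ on
$\sA$ given $(\sY\times\sA)^t\times\sY$. A profile
$\bpi=(\pi^1,\dots,\pi^N)$ is played as follows. The states $x_i(0)$ are
independent with law $m_0$. At time $t$, put
$e^N_t=\frac1N\sum_i\delta_{x_i(t)}$ and draw successively
\begin{align*}
y_i(t)&\sim r_t(x_i(t),e^N_t),\\
a_i(t)&\sim\pi^i_t(\,\cdot\,|\,y_i(0),a_i(0),\dots,y_i(t)),\\
x_i(t+1)&\sim p_t(x_i(t),a_i(t),e^N_t).
\end{align*}
In each line the draws are conditionally independent across agents. We write
$\be^N=(e^N_t)_{t\ge0}$. The cost of Agent $i$ is
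\[
J^N_i(\bpi)=E\sum_{t\ge0}\beta^tc_t(x_i(t),a_i(t),e^N_t).
\]

\begin{definition}
A profile $\bpi$ is an \emph{$\varepsilon$-Nash equilibrium} if
$J_i^N(\bpi)\le J_i^N(\pi,\bpi_{-i})+\varepsilon$ for all $i$ and all
$\pi\in\Pi$. It is an (exact) \emph{Nash equilibrium} if this holds with
$\varepsilon=0$. It is \emph{symmetric} if $\pi^1=\dots=\pi^N$.
\end{definition}

\section{The Mean-Field Game and Its Equilibria}\label{sec:mfg}

Given $\bmu\in\cM$ and $\pi\in\Pi$, consider one agent who starts from $m_0$ and
follows the rules above with $\mu_t$ in place of $e^N_t$. Let $m_t(\pi,\bmu)$ be
the law of her state at time $t$, and put
\[
J_\bmu(\pi)=E\sum_{t\ge0}\beta^tc_t(x(t),a(t),\mu_t),\qquad
v(\bmu)=\inf_{\pi\in\Pi}J_\bmu(\pi).
\]
The law $m_t(\pi,\bmu)$ involves only $\mu_0,\dots,\mu_{t-1}$. Hence there is
exactly one flow $\bmu=\Lambda(\pi)$ with $\mu_t=m_t(\pi,\bmu)$ for all $t$.

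\begin{definition}
A pair $(\pi,\bmu)$ is a \emph{mean-field equilibrium} if $\bmu=\Lambda(\pi)$
and $J_\bmu(\pi)=v(\bmu)$. We then call $\bmu$ an \emph{equilibrium flow}. The
set of equilibrium flows is $\cE(G)$.
\end{definition}

\begin{assumption}\label{as1}
The space $\sA$ is compact and, for every $t$:
\begin{itemize}
\item[(a)] $c_t$ is continuous;
\item[(b)] $p_t$ is weakly continuous;
\item[(c)] $r_t$ is continuous as a map into $(\cP(\sY),\|\cdot\|)$.
\end{itemize}
\end{assumption}

\begin{theorem}\label{thm:limit}
Let Assumption~\ref{as1} hold.
\begin{itemize}
\item[(a)] There is a mean-field equilibrium, and for every $N$ there is a
symmetric Nash equilibrium.
\item[(b)] There are numbers $\varepsilon_N\to0$ such that, for every
mean-field equilibrium $(\pi,\bmu)$, the profile $(\pi,\dots,\pi)$ is an
$\varepsilon_N$-Nash equilibrium of the $N$-agent game.
\item[(c)] Let $\bpi^N$ be $\gamma_N$-Nash equilibria, not necessarily
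symmetric, with $\gamma_N\to0$. Every subsequence has a further subsequence
along which, for some $\bmu\in\cE(G)$,
\[
E\,D(\be^N,\bmu)\to0\qquad\text{and}\qquad
\max_i|J^N_i(\bpi^N)-v(\bmu)|\to0 .
\]
\end{itemize}
\end{theorem}

\begin{remark}
Parts (a) and (b) contain the existence and approximation theorems of
\cite{SBR}. The deviations considered there depend on observations only, so
they form a subset of $\Pi$.

Part (b) fails if $r_t$ is only weakly continuous. Take $\sX=\sA=\{-1,1\}$,
states that are uniform and constant in time, the cost $1_{\{a\ne x\}}$, and the
observation $y=x\,|\int x'\mu(dx')|$. In the mean-field game $y\equiv0$, so
always playing $1$ is an equilibrium policy. For odd $N$ the observation reveals
the state, and a deviation saves $1/2$ per period.
\end{remark}

\section{Proof of Theorem~\ref{thm:limit}}\label{sec:proof}

We first make the set of policies compact and convex. We then show that the
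$N$-agent costs converge uniformly on this set.

Call $\lambda\in\cP(\sY)$ a \emph{reference measure} if
$r_t(x,\mu)\ll\lambda$ for all $t,x,\mu$. By Assumption~\ref{as1}(c), the
measures $r_t(x,\mu)$ form a set that is separable in total variation. A mixture
with positive weights of a countable dense subset is therefore a reference
measure. In the same way, countably many games have a common reference measure.

Fix such a $\lambda$. For $\pi\in\Pi$, let $Q^\pi$ be the law on
$(\sY\times\sA)^\infty$ obtained by drawing each $y(t)$ from $\lambda$,
independently of the past, and each $a(t)$ from $\pi_t$. Put
$\sS=\{Q^\pi:\pi\in\Pi\}$.

\begin{lemma}
The set $\sS$ is convex and weakly compact.
\end{lemma}

\begin{proof}
A probability measure $Q$ belongs to $\sS$ if and only if
\[
\int f\,g(y(t))\,dQ=Q(f)\,\lambda(g)
\]
for all $t$, all bounded continuous $g$, and all bounded continuous functions
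$f$ of $(y(s),a(s))_{s<t}$. For sufficiency, take $\pi_t$ to be a regular
conditional law of $a(t)$ given the preceding coordinates. These conditions are
linear and weakly closed. The set $\sS$ is tight because each $y(t)$ has law
$\lambda$ and $\sA$ is compact.
\end{proof}

The next lemma will be applied to three different systems, so we state it
abstractly. Let $\sE$ be Polish. Let $P_t:\sE\times\sA^k\to\cP(\sE)$ be weakly
continuous. For $1\le i\le k$, let $R_{t,i}:\sE\to\cP(\sY)$ be continuous in
total variation, with $R_{t,i}(z)\ll\lambda$. Start from $z(0)\sim\nu$. At time
$t$, draw conditionally independent observations $y_i(t)\sim R_{t,i}(z(t))$.
Controller $i$ then chooses $a_i(t)$ by applying $\pi^i\in\Pi$ to her own
history, with independent randomization. Finally, draw
$z(t+1)\sim P_t(z(t),a(t))$, where $a(t)=(a_i(t))_{i\le k}$.

\begin{lemma}\label{lem:cont}
The law of $(z(t),a(t))$ depends on $\pi^i$ only through $Q^i=Q^{\pi^i}$. It is
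affine in each $Q^i$ and weakly continuous in
$(\nu,Q^1,\dots,Q^k)\in\cP(\sE)\times\sS^k$.
\end{lemma}

The proof is in the Appendix. From now on we use elements of $\sS$ as arguments
in place of policies.

Apply the lemma with $k=1$ and $\sE=\sX\times\cM$, the second coordinate being
constant in time. It shows that $m_t(Q,\bmu)$ and $J_\bmu(Q)$ are jointly
continuous and affine in $Q$. It follows that $v$ is bounded and continuous and,
by induction over the coordinates, that $\Lambda:\sS\to\cM$ is continuous. With
$k=N$ and $\sE=\sX^N$, the lemma shows that $J^N_i$ is continuous on $\sS^N$ and
affine in each argument. Thus
\[
U(Q,Q')=J_{\Lambda(Q')}(Q),\qquad U_N(Q,Q')=J^N_1(Q,Q',\dots,Q')
\]
are continuous on $\sS\times\sS$ and affine in $Q$.

\begin{lemma}\label{lem:fix}
Let $K\subset\sS$ be nonempty, compact and convex. Let $F:K\times K\to\mathbb R$
be continuous and affine in its first argument. Then some $Q\in K$ minimizes
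$F(\cdot,Q)$ over $K$.
\end{lemma}

\begin{proof}
The correspondence $Q\mapsto\operatorname{argmin}_KF(\cdot,Q)$ has nonempty
convex values and a closed graph. On a nonempty compact convex subset of a
locally convex Hausdorff space, such a correspondence has a fixed point by the
Kakutani--Fan--Glicksberg theorem \cite[Corollary 17.55]{AB}.
\end{proof}

We will use the following fact several times. If $\Phi$ is a continuous map from
a Polish space to a metric space, then
\begin{equation}\label{eq:tight}
(\hat\xi_n)\text{ tight and }
\operatorname{dist}(\xi_n,\hat\xi_n)\xrightarrow{P}0
\quad\Longrightarrow\quad
\operatorname{dist}(\Phi(\xi_n),\Phi(\hat\xi_n))\xrightarrow{P}0 .
\end{equation}
Indeed, for a compact set $C$ and $\varepsilon>0$ there is $\delta>0$ such that
$\operatorname{dist}(\Phi(\xi),\Phi(\hat\xi))<\varepsilon$ whenever
$\hat\xi\in C$ and $\operatorname{dist}(\xi,\hat\xi)<\delta$. The point $\xi$
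need not lie in $C$.

For a profile $\bpi$, write $Q^i=Q^{\pi^i}$ and
$\bar Q=\frac1N\sum_iQ^i\in\sS$.

\begin{proposition}\label{prop:uniform}
As $N\to\infty$,
\[
\sup_{\bpi\in\Pi^N}\Big\{E\,D(\be^N,\Lambda(\bar Q))
+\max_i|J^N_i(\bpi)-U(Q^i,\bar Q)|\Big\}\to0 .
\]
\end{proposition}

\begin{proof}
Put $\bmu=\Lambda(\bar Q)$. We couple Agent $i$ with a copy
$(\hat x_i,\hat y_i,\hat a_i)$ that faces the flow $\bmu$. Set
$\hat x_i(0)=x_i(0)$. At time $t$, perform the following steps, conditionally
independently across $i$.
\begin{itemize}
\item Draw $(y_i(t),\hat y_i(t))$ from a maximal coupling of
$r_t(x_i(t),e^N_t)$ and $r_t(\hat x_i(t),\mu_t)$.
\item Realize $\pi^i_t$ as a measurable function of the history and a fresh
uniform variable. Use the same variable for $a_i(t)$ and $\hat a_i(t)$.
\item Draw $(x_i(t+1),\hat x_i(t+1))$ from a $W$-optimal coupling of
$p_t(x_i(t),a_i(t),e^N_t)$ and $p_t(\hat x_i(t),\hat a_i(t),\mu_t)$.
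\end{itemize}
Both couplings can be chosen measurably: the first is explicit in terms of
densities, and for the second see \cite[Corollary 5.22]{Vil}.

The variables without hats form the $N$-agent game. The copies are independent,
and $\hat x_i(t)$ has law $m_t(Q^i,\bmu)$. The sets $\Lambda(\sS)$ and
$m_t(\sS\times\Lambda(\sS))$ are compact. So, for fixed $t$, the variables
$(\hat x_i(t),\hat a_i(t),\mu_t)$ are tight as $N$, $\bpi$ and $i$ vary. Below,
$o(1)$ is uniform in $\bpi$ and $i$.

Let $\hat e_t$ be the empirical measure of the copies. By affinity, its mean is
$m_t(\bar Q,\bmu)=\mu_t$. Given $\varepsilon>0$, tightness provides a Borel
partition $B_0,\dots,B_n$ of $\sX$, independent of $N$ and $\bpi$, such that
$\mu_t(B_0)\le\varepsilon$ and the other cells have diameter at most
$\varepsilon$. Matching mass within cells gives
\begin{equation}\label{eq:lln}
E\,W(\hat e_t,\mu_t)\le2\varepsilon+\sum_{l=0}^nE|\hat e_t(B_l)-\mu_t(B_l)|
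\le2\varepsilon+\frac{n+1}{\sqrt N}.
\end{equation}

We claim that, for each $t$, we have $E\,d(x_i(t),\hat x_i(t))=o(1)$, and that
Agent $i$ and her copy have the same observations and actions before time $t$
with probability $1-o(1)$. This is clear for $t=0$. Assume it for $t$. Since
$W(e^N_t,\hat e_t)\le\frac1N\sum_id(x_i(t),\hat x_i(t))$, the bound
\eqref{eq:lln} yields
\begin{equation}\label{eq:flow}
E\,W(e^N_t,\mu_t)=o(1).
\end{equation}
By \eqref{eq:tight} with $\Phi=r_t$,
\[
P\big(y_i(t)\ne\hat y_i(t)\big)
=E\|r_t(x_i(t),e^N_t)-r_t(\hat x_i(t),\mu_t)\|=o(1).
\]
Equal histories produce equal actions, so $P(a_i(t)\ne\hat a_i(t))=o(1)$. This
is why no regularity of the policy is needed. Now \eqref{eq:tight} with
$\Phi=p_t$ gives $E\,d(x_i(t+1),\hat x_i(t+1))=o(1)$, which proves the claim.

Finally, \eqref{eq:tight} with $\Phi=c_t$ shows that the expected costs of Agent
$i$ and her copy at time $t$ differ by $o(1)$. Sum this estimate and
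\eqref{eq:flow} over $t$, with the respective weights, using dominated
convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
A deviation by one agent changes $\bar Q$ by at most $1/N$ in total variation,
hence in the Prokhorov metric. Since $U$ is uniformly continuous,
Proposition~\ref{prop:uniform} gives
\begin{equation}\label{eq:key}
\delta_N:=\sup_{\bpi,\,i,\,Q}|J^N_i(Q,\bpi_{-i})-U(Q,\bar Q)|\to0,
\qquad\text{and so}\qquad\|U_N-U\|_\infty\to0 .
\end{equation}
Part (a) follows from Lemma~\ref{lem:fix} with $K=\sS$, applied to $U$ and to
$U_N$. Part (b) holds with $\varepsilon_N=2\delta_N$.

For (c), let $\bar Q_N$ be the average policy of $\bpi^N$. By \eqref{eq:key},
\[
U(Q^i,\bar Q_N)\le v(\Lambda(\bar Q_N))+\gamma_N+2\delta_N,\qquad
|J^N_i(\bpi^N)-v(\Lambda(\bar Q_N))|\le\gamma_N+\delta_N
\]
for every $i$. Averaging over $i$ shows that the first bound also holds for
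$U(\bar Q_N,\bar Q_N)$. Pass to a subsequence with $\bar Q_N\to Q$. Then
$U(Q,Q)\le v(\Lambda(Q))$, so $\bmu=\Lambda(Q)$ is an equilibrium flow. The
flows converge by Proposition~\ref{prop:uniform}, and the costs converge by the
second bound.
\end{proof}

\section{Approximation by Exact Nash Equilibria}\label{sec:exact}

By Theorem~\ref{thm:limit}, the equilibrium flows are precisely the limits of
$\varepsilon_N$-Nash equilibria with $\varepsilon_N\to0$. We now ask for
$\varepsilon_N=0$.

\begin{definition}
A flow $\bmu\in\cE(G)$ is \emph{attainable} if one can choose, for every $N$, a
symmetric Nash equilibrium of the $N$-agent game so that
$E\,D(\be^N,\bmu)\to0$.
\end{definition}

The equilibrium costs then converge to $v(\bmu)$, by
Theorem~\ref{thm:limit}(c). Put
\[
\cE_N(G)=\{\Lambda(\pi):(\pi,\dots,\pi)\text{ is a Nash equilibrium of the
$N$-agent game}\}.
\]
By Proposition~\ref{prop:uniform}, $\bmu$ is attainable if and only if each of
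its neighborhoods meets $\cE_N(G)$ for all large $N$.

To define a space of games, let
\begin{multline*}
\omega_t(\mu,\nu)=\sup_{x,a}\big\{W(p_t(x,a,\mu),p_t(x,a,\nu))
+\|r_t(x,\mu)-r_t(x,\nu)\|\\+|c_t(x,a,\mu)-c_t(x,a,\nu)|\big\}.
\end{multline*}

\begin{assumption}\label{as2}
For all $t$ and $\mu$, we have $\omega_t(\mu,\nu)\to0$ as $\nu\to\mu$.
\end{assumption}

This follows from Assumption~\ref{as1} when $\sX$ is compact. It also follows
from the hypotheses of the approximation theorem in \cite{SBR}. With
$\sX,\sY,\sA,m_0,\beta$ fixed, let $\cG$ be the set of games satisfying
Assumptions~\ref{as1} and \ref{as2}, with the metric
\[
\varrho(G,G')=\sum_{t\ge0}\beta^t\Big(\sup W(p_t,p'_t)+\sup\|r_t-r'_t\|
+\|c_t-c'_t\|_\infty\Big).
\]
The suprema run over all arguments. The spaces $(\cP(\sX),W)$ and
$(\cP(\sY),\|\cdot\|)$ are complete, and both assumptions pass to uniform
limits. Hence $(\cG,\varrho)$ is complete.

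\begin{theorem}\label{thm:exact}
\leavevmode
\begin{itemize}
\item[(a)] There is a dense $G_\delta$ subset of $(\cG,\varrho)$ on which every
equilibrium flow is attainable. For these games, $\cE(G)$ is exactly the set of
limits in probability of empirical flows of exact Nash equilibria.
\item[(b)] If $G$ satisfies Assumption~\ref{as1} and $\cE(G)$ is finite, then at
least one equilibrium flow is attainable.
\item[(c)] There are finite spaces $\sX,\sY,\sA$, a time-invariant game
$G^\circ$ satisfying Assumption~\ref{as1}, and $\eta>0$ with the following
property. Let $G$ satisfy Assumption~\ref{as1}, and suppose that
$\|p_t-p^\circ\|\le\eta$ and $|c_t-c^\circ|\le\eta$ for all $t$ and all
arguments. Then $G$ has an equilibrium flow that is not a limit of exact Nash
equilibria along any subsequence, even if asymmetric equilibria are allowed.
\end{itemize}
\end{theorem}

Part (c) shows that (a) is false for time-invariant games with the uniform
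metric. It is proved in Section~\ref{sec:unravel}.

\subsection*{Proof of Theorem~\ref{thm:exact}(a) and (b)}

For an open set $V\subset\cM$, let $\cO_V$ be the interior in $\cG$ of
\[
\{G\in\cG:\ \cE_N(G)\cap V\ne\emptyset\text{ for all large }N\}.
\]

\begin{proposition}\label{prop:pin}
Let $G\in\cG$ and $\bmu^*\in\cE(G)$. Arbitrarily close to $G$ there is a game
$G'$ that belongs to $\cO_V$ for every open set $V\ni\bmu^*$.
\end{proposition}

\begin{proof}
Let $\pi^*$ be an equilibrium policy with flow $\bmu^*$, and fix $\delta>0$.

\emph{Step 1: construction of $G'$.}
Choose $T$ with $\sum_{t>T}\beta^t(2+2\|c_t\|_\infty)<\delta$. For $t\le T$,
choose a continuous function $\chi_t:\cP(\sX)\to[0,1]$ that equals $1$ near
$\mu^*_t$ and vanishes outside a ball on which
$\omega_t(\mu^*_t,\cdot)<\delta$. For $t>T$, put $\chi_t\equiv1$. For
$\Phi\in\{p,r,c\}$, define
\[
\bar\Phi_t(\cdot,\mu)=\chi_t(\mu)\Phi_t(\cdot,\mu^*_t)
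+(1-\chi_t(\mu))\Phi_t(\cdot,\mu).
\]
Take continuous functions $f_j:\sX\to[0,1]$, $j\ge1$, that determine weak
convergence, and set
\[
k_t(x,\mu)=\sum_{j\ge1}2^{-j}f_j(x)\big(\mu(f_j)-\mu^*_t(f_j)\big),\qquad
G'=(\bar p_t,\bar r_t,\bar c_t+\delta k_t)_{t\ge0}.
\]
Then $G'\in\cG$. Since $|k_t|\le1$ and the distances involved are convex,
$\varrho(G,G')\le\delta+4\delta/(1-\beta)$.

Suppose that $G'\notin\cO_V$ for some open $V\ni\bmu^*$. Then there are games
$G^n\to G'$, each of which has $\cE_N(G^n)\cap V=\emptyset$ for infinitely many
$N$. Define $\sS$ using a common reference measure for $G$, $G'$ and all $G^n$.
In this proof, a prime or a superscript $n$ on $m,\Lambda,U$ refers to $G'$ or
$G^n$. Put $Q^*=Q^{\pi^*}$.

\emph{Step 2: passage to finite games.}
Put $G^\infty=G'$, and let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the
one-point compactification. For each $t$ the kernels of $G^n$ converge uniformly
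to those of $G'$. So Lemma~\ref{lem:cont} applies with
$\sE=\bar{\mathbb N}\times\sX\times\cM$. It shows that the law of $(x(t),a(t))$
in $G^n$ is jointly continuous in $(n,Q,\bmu)$. Replacing $c^n$ by $c'$ changes
any expected cost by at most $\varrho(G^n,G')$. As $\sS$ is compact, we obtain
\[
\Lambda^n\to\Lambda'\text{ uniformly on }\sS,\qquad\|U^n-U'\|_\infty\to0 .
\]
By \eqref{eq:key} for $G^n$, we can choose $N_n$ with
$\cE_{N_n}(G^n)\cap V=\emptyset$ and $\|U^n_{N_n}-U^n\|_\infty\le1/n$. Thus
$F_n:=U^n_{N_n}$ converges uniformly to $U'$.

\emph{Step 3: a convex set on which $Q^*$ is a better reply.}
Define
\[
\Delta(\bmu)=\sum_{t\ge0}\beta^t\sum_{j\ge1}2^{-j}
\big(\mu_t(f_j)-\mu^*_t(f_j)\big)^2 .
\]
This function is continuous and convex, and $\Delta(\bmu)\to0$ implies
$\bmu\to\bmu^*$. Only finitely many $\chi_t$ differ from $1$. Hence there is
$\kappa>0$ such that $\Delta(\bmu)\le\kappa$ implies $\chi_t(\mu_t)=1$ for all
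$t$.

Let $L(Q)=(m_t(Q,\bmu^*))_{t\ge0}$, computed in $G$. The map $L$ is continuous
and affine, and $L(Q^*)=\bmu^*$. Therefore
\[
K=\{Q\in\sS:\Delta(L(Q))\le\kappa\}
\]
is compact and convex, and it contains $Q^*$.

Take $Q\in K$ and put $\bmu=L(Q)$. The kernels of $G'$ along $\bmu$ equal those
of $G$ along $\bmu^*$. Consequently $m'_t(Q,\bmu)=\mu_t$ and
$m'_t(Q^*,\bmu)=\mu^*_t$ for all $t$. The first identity says that
$\Lambda'(Q)=L(Q)$. Since also
$\bar c_t(\cdot,\mu_t)=c_t(\cdot,\mu^*_t)$, we get
\begin{align}
U'(Q,Q)-U'(Q^*,Q)
&=J_{\bmu^*}(Q)-J_{\bmu^*}(Q^*)
+\delta\sum_t\beta^t\!\int k_t(x,\mu_t)\,(\mu_t-\mu^*_t)(dx)\notag\\
&\ge\delta\,\Delta(L(Q)).\label{eq:better}
\end{align}
Here $J_{\bmu^*}$ is the cost in $G$, for which $Q^*$ is optimal.

\emph{Step 4: the constraint does not bind.}
By Lemma~\ref{lem:fix}, some $Q_n\in K$ minimizes $F_n(\cdot,Q_n)$ over $K$. In
particular $F_n(Q_n,Q_n)\le F_n(Q^*,Q_n)$, so \eqref{eq:better} gives
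\[
\delta\,\Delta(L(Q_n))\le2\|F_n-U'\|_\infty\to0 .
\]
Let $n$ be so large that $\Delta(L(Q_n))<\kappa$, and take any $Q\in\sS$. Then
$(1-\theta)Q_n+\theta Q\in K$ for small $\theta>0$. Since $F_n(\cdot,Q_n)$ is
affine, it follows that $F_n(Q,Q_n)\ge F_n(Q_n,Q_n)$. So $Q_n$ is an exact
symmetric equilibrium of $G^n$ with $N_n$ agents, and
$\Lambda^n(Q_n)\in\cE_{N_n}(G^n)$.

On the other hand, $\Lambda'(Q_n)=L(Q_n)\to\bmu^*$. By Step 2,
$\Lambda^n(Q_n)\to\bmu^*\in V$. This contradicts the choice of $N_n$.
\end{proof}

\begin{proof}[Proof of (a)]
Let $\mathcal V$ be a countable base of $\cM$. The boundary of an open set is
closed and nowhere dense. By Baire's theorem,
\[
\cG_0=\cG\setminus\bigcup_{V\in\mathcal V}\partial\cO_V
\]
is a dense $G_\delta$ set. Let $G\in\cG_0$ and $\bmu\in\cE(G)$, and let
$V\in\mathcal V$ contain $\bmu$. By Proposition~\ref{prop:pin}, $G$ lies in the
closure of $\cO_V$. It does not lie on the boundary, so $G\in\cO_V$. Thus $V$
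meets $\cE_N(G)$ for all large $N$, and $\bmu$ is attainable. Conversely, every
limit of Nash equilibria is in $\cE(G)$ by Theorem~\ref{thm:limit}(c).
\end{proof}

\begin{proof}[Proof of (b)]
We use a patching argument of the kind introduced by Kinoshita \cite{Kin}. Let
$\cE(G)=\{\bmu^1,\dots,\bmu^k\}$, and suppose that no $\bmu^j$ is attainable.
Then there are disjoint open sets $V_j\ni\bmu^j$ and, for each $j$, integers
$N_{j,n}\to\infty$ with $\cE_{N_{j,n}}(G)\cap V_j=\emptyset$. Choose continuous
functions $\zeta_j:\cM\to[0,1]$ that equal $1$ near $\bmu^j$ and vanish outside
$V_j$. Put
\[
F_n(Q,Q')=U(Q,Q')+\sum_{j=1}^k\zeta_j(\Lambda(Q'))\,(U_{N_{j,n}}-U)(Q,Q').
\]
By Lemma~\ref{lem:fix}, some $Q_n$ minimizes $F_n(\cdot,Q_n)$ over $\sS$. Pass
to a subsequence with $Q_n\to Q$. Since $F_n\to U$ uniformly, $Q$ minimizes
$U(\cdot,Q)$, so $\Lambda(Q)=\bmu^j$ for some $j$. For large $n$ we then have
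$F_n(\cdot,Q_n)=U_{N_{j,n}}(\cdot,Q_n)$. Hence
$\Lambda(Q_n)\in\cE_{N_{j,n}}(G)\cap V_j$, a contradiction.
\end{proof}

\begin{remark}
If $p_t$ and $r_t$ do not depend on the mean field, Step 1 leaves them
unchanged. For any such fixed kernels, the same proof gives the conclusion of
(a) for a dense $G_\delta$ set of cost sequences. For a finite horizon $T$, one
takes $c_t=0$ for $t>T$ and restricts all flows and sums to $t\le T$. The proof
is otherwise unchanged, and $\varrho$ is then equivalent to the uniform metric.
\end{remark}

\section{Deviations by Informed Agents}\label{sec:informed}

An \emph{informed policy} $\sigma$ for Agent $i$ chooses $a_i(t)$, possibly at
random, from her own observation-action history, the states and observations of
all other agents up to time $t$, and their actions before time $t$. Her own
state is still hidden. However, it enters the kernels of $N-1$ other agents, so
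she may learn about it by watching them.

Let $H^2(\alpha,\alpha')=1-\int\sqrt{d\alpha\,d\alpha'}$ be the squared
Hellinger distance. It satisfies $H^2\le\|\alpha-\alpha'\|\le\sqrt{2H^2}$.
Define
\[
h_t(s)=\sup_{x,\,a,\,\|\mu-\nu\|\le s}\max\big\{
H^2(p_t(x,a,\mu),p_t(x,a,\nu)),\ H^2(r_t(x,\mu),r_t(x,\nu))\big\}.
\]

\begin{theorem}\label{thm:informed}
\leavevmode
\begin{itemize}
\item[(a)] Let Assumption~\ref{as1} hold, and suppose that $h_t(s)=o(s)$ as
$s\to0$, for each $t$. Then there are numbers $\varepsilon'_N\to0$ such that
\[
J^N_i(\sigma,\bpi_{-i})\ge\inf_{\pi\in\Pi}J^N_i(\pi,\bpi_{-i})-\varepsilon'_N
\]
for all $\bpi\in\Pi^N$, all $i$, and all informed policies $\sigma$. In
particular, every mean-field equilibrium policy is
$(\varepsilon_N+\varepsilon'_N)$-Nash against informed deviations.
\item[(b)] There is a time-invariant game with finite spaces, satisfying
Assumption~\ref{as1} and $h_t(s)\le s$, in which an informed agent gains at
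least $3/10$ against a mean-field equilibrium policy for every $N\ge2$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (b) is proved in Section~\ref{sec:probe}. Suppose that (a) fails. Then,
along a subsequence of $N$, there are profiles and informed policies of Agent 1
that beat the infimum by a fixed positive amount. We may assume that the average
policy $\bar Q$ converges. The average over Agents $2,\dots,N$ has the same
limit. Let $\bmu$ be the image of this limit under $\Lambda$. By \eqref{eq:key},
\begin{equation}\label{eq:inf}
\inf_{\pi\in\Pi}J^N_1(\pi,\bpi_{-1})\to v(\bmu).
\end{equation}

Let $e^-_t$ be the empirical measure of Agents $2,\dots,N$, so that
$\|e^N_t-e^-_t\|\le1/N$. Consider the auxiliary system with the same policies in
which all kernels $p_t,r_t$ are evaluated at $e^-_t$ instead of $e^N_t$.

Suppose that two laws are built by composing kernels, and that the $l$th kernels
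have affinity $1-H^2\ge1-\epsilon_l$ at every history. Integrating out one
coordinate at a time shows that the two laws have affinity at least
$\prod_l(1-\epsilon_l)\ge1-\sum_l\epsilon_l$. Our two systems differ in at most
$2N$ draws per period. Hence their laws up to time $t$ satisfy
\[
H^2\le2N\sum_{s\le t}h_s(1/N)\to0 .
\]
The costs of Agent 1 in the two systems therefore differ by $o(1)$.

In the auxiliary system, Agents $2,\dots,N$ play the $(N-1)$-agent game and are
not affected by Agent 1. By Proposition~\ref{prop:uniform}, $\be^-\to\bmu$ in
probability. Their entire trajectory $\omega$ can be generated first. Given
$\omega$, Agent 1 follows the model of Section~\ref{sec:mfg} with the flow
$\be^-$ and an ordinary policy $\sigma^\omega\in\Pi$. Thus
\begin{equation}\label{eq:aux}
E\sum_t\beta^tc_t(x_1(t),a_1(t),e^-_t)
=E\,J_{\be^-}(\sigma^\omega)\ge E\,v(\be^-)\to v(\bmu).
\end{equation}
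The flows $\be^-$ are tight, and $m_t(\sS\times C)$ is compact for every compact
$C\subset\cM$. So the states $x_1(t)$ are tight. By \eqref{eq:tight}, replacing
$e^-_t$ by $e^N_t$ on the left of \eqref{eq:aux} changes that expression by
$o(1)$. We conclude that $\liminf J^N_1(\sigma,\bpi_{-1})\ge v(\bmu)$. Together
with \eqref{eq:inf}, this is a contradiction.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Additive Gaussian noise}

Consider the model used as an illustration in \cite{SBR}. Here
$\sX=\sY=\mathbb R$, the set $\sA$ is compact, and
\begin{gather*}
p(x,a,\mu)=\mathcal N\big(\mu(f(x,a,\cdot)),\,g(x,a)^2\big),\qquad
r(x,\mu)=\mathcal N\big(\mu(\phi(x,\cdot)),\,1\big),\\
c(x,a,\mu)=\mu(\ell(x,a,\cdot)).
\end{gather*}
Assumption~\ref{as1} holds as soon as $f,\phi,\ell$ are bounded and continuous
and $g$ is continuous. So Theorem~\ref{thm:limit} applies without any growth,
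Lipschitz or convexity condition, and the observations may depend on the mean
field. Next,
\[
H^2\big(\mathcal N(m,g^2),\mathcal N(m',g^2)\big)\le\frac{(m-m')^2}{8g^2}.
\]
If $\inf|g|>0$, this gives $h_t(s)=O(s^2)$, and Theorem~\ref{thm:informed}(a)
applies as well.

\subsection{An equilibrium that unravels}\label{sec:unravel}

We prove Theorem~\ref{thm:exact}(c). In the game below, an investment pays off
only if the others invest one period later and an underlying activity has not
died out. The activity lasts forever in the mean-field model. In a finite
population it is very likely to be absent at all sufficiently late times.

Let $\beta=1/2$ and $\sA=\{0,1\}$, and let $\sY$ be a single point. States are
$x=(u,b,b')\in\{0,1\}^3$, and the initial state is $(1,0,0)$. Write
$\mu[u]=\mu\{u=1\}$ and $\mu[b]=\mu\{b=1\}$. Let $\psi(s)=\min\{1,(6s-3)^+\}$.
Under $p^\circ$,
\[
u(t+1)\sim\operatorname{Bernoulli}\big(\tfrac34\psi(\mu[u])\big),\qquad
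b(t+1)=a(t),\qquad b'(t+1)=b(t).
\]
The cost is
\[
c^\circ(x,a,\mu)=1+\frac a8-b'\,\mu[b]\,\psi(\mu[u]).
\]
We call the last product the \emph{reward}. Put $\eta=1/400$, and let $G$ be as
in the theorem. Since nothing is observed, a policy is a probability law on
action sequences $\alpha\in\{0,1\}^\infty$, and its cost is the average of their
costs.

\emph{Always playing $1$ is a mean-field equilibrium policy.}
Let $\bmu$ be its flow. By induction, $\mu_t[u]\ge3/4-\eta\ge2/3$, so
$\psi(\mu_t[u])=1$ for all $t$. Also $\mu_t[b]\ge1-\eta$ for $t\ge1$. Put
$\alpha_{-1}=\alpha_{-2}=0$. Under any sequence $\alpha$ we have
$P(b'(t)\ne\alpha_{t-2})\le2\eta$. So the expected cost at time $t$ is within
$4\eta$ of $1+\alpha_t/8-\alpha_{t-2}$. If the first zero of $\alpha$ is at time
$\tau$, the costs before $\tau$ are those of the constant sequence $\mathbf 1$,
and
\[
J_\bmu(\alpha)-J_\bmu(\mathbf 1)
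\ge\sum_{t\ge\tau}2^{-t}\Big(\frac{1-\alpha_t}8-8\eta\Big)
\ge2^{-\tau}\Big(\frac18-16\eta\Big)>0 .
\]

\emph{For $N\ge40$, all agents always play $0$ in every Nash equilibrium.}
Fix any profile, and put $q_t=P(e^N_t[u]>1/2)$. Given the past, the bits
$u_i(t+1)$ are independent, and each equals $1$ with probability at most $4/5$.
So they all vanish with probability at least $5^{-N}$. If $e^N_t[u]\le1/2$, each
equals $1$ with probability at most $\eta$. In that case more than half of them
equal $1$ with probability at most $2^N\eta^{N/2}=10^{-N}$. Hence
\[
q_{t+1}\le(1-5^{-N})q_t+10^{-N},\qquad\text{so}\qquad
q_t\le(1-5^{-N})^t+2^{-N}.
\]
There is thus a time $T_N$, independent of the profile, with $q_t\le1/N$ for all
$t\ge T_N$.

Fix an agent $i$, the policies of the others, and a time $\tau$. Assume that
\begin{equation}\label{eq:either}
\tau\ge T_N,\quad\text{or all other agents almost surely play $0$ at all times
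after $\tau$.}
\end{equation}
Whatever Agent $i$ does, her expected reward at each time $t\ge\tau+2$ is then
at most $\eta+1/N$. In the first case it is bounded by $q_t$, and in the second
by $E\,e^N_t[b]$.

Let $\alpha$ be a sequence with $\alpha_\tau=1$. Let $\alpha'$ agree with
$\alpha$ before $\tau$ and vanish from $\tau$ on. Couple the two resulting plays
so that all states agree up to time $\tau$, and the states of the other agents
also agree at time $\tau+1$. The two values of $b'_i(\tau+1)$ differ with
probability at most $2\eta$, and $\psi$ is $6$-Lipschitz. So the expected
rewards at time $\tau+1$ differ by at most $2\eta+7/N$. Rewards are nonnegative
and $|c_t-c^\circ|\le\eta$. Therefore
\begin{align*}
2^\tau\big(J^N_i(\alpha,\bpi_{-i})-J^N_i(\alpha',\bpi_{-i})\big)
&\ge\frac18-\frac12\Big(2\eta+\frac7N\Big)-\frac12\Big(\eta+\frac1N\Big)-4\eta\\
&=\frac18-\frac{11}2\eta-\frac4N>0 .
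\end{align*}
Under \eqref{eq:either}, every best reply thus plays $0$ at time $\tau$ almost
surely. In a Nash equilibrium this applies to all agents at all times
$\tau\ge T_N$, and then successively at $\tau=T_N-1,\dots,0$.

Consequently $E\,e^N_1[b]\le\eta$ in every Nash equilibrium with $N\ge40$,
whereas $\mu_1[b]\ge1-\eta$. \qed

\subsection{Learning one's state from the others}\label{sec:probe}

We prove Theorem~\ref{thm:informed}(b). Let $\beta=4/5$, $\sA=\{0,1,*\}$ and
$x=(\theta,b,u)\in\{0,1\}^3$. The bit $\theta$ is uniform and constant in time,
and $b(0)=u(0)=0$. Put
\[
b(t+1)=\theta\,1_{\{a(t)=*\}},\quad
u(t+1)\sim\operatorname{Bernoulli}(\mu[b]),\quad
y(t)=u(t),\quad c=1_{\{a\ne\theta\}}.
\]
Then $h_t(s)\le s$, because $H^2$ is bounded by total variation.

The policy that always plays $0$ generates a flow with $\mu_t[b]=0$. Along this
flow $y\equiv0$ under every policy. So no policy costs less than $1/2$ in any
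period, and always playing $0$ is a mean-field equilibrium policy.

Let the other agents use it. Agent 1 plays $*$ at time $0$, plays $0$ at time
$1$, and plays $\max_{j\ne1}y_j(2)$ from time $2$ on. Since
$e^N_1[b]=\theta_1/N$, this last guess is wrong with probability
$\frac12(1-1/N)^{N-1}\le\frac14$. Her gain is therefore at least
\[
\frac14\cdot\frac{\beta^2}{1-\beta}-\frac12=\frac3{10}.
\]
This proves the claim. \qed

The game and policy in this example satisfy all the hypotheses of \cite{SBR}.
Under those hypotheses, the restriction to local information made there cannot
be removed.

\section{Conclusion}

With compact actions and continuous data, total variation continuity of the
observations is enough to identify mean-field equilibrium flows with limits of
approximate Nash equilibria. For generic games in $(\cG,\varrho)$ they are also
limits of exact ones. For time-invariant games this can fail robustly.

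Our arguments give no rate of convergence. We also leave open how to recognize
the attainable flows of a given time-invariant game, and whether perturbing the
costs alone suffices in Theorem~\ref{thm:exact}(a) when the kernels depend on
the mean field.

\section*{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cont}}

Choose jointly measurable densities $\rho_{s,i}(z,y)$ of $R_{s,i}(z)$ with
respect to $\lambda$. For a fixed sequence $a$ of joint actions, let
$\Gamma_\nu(dz|a)$ be the law of $(z(0),\dots,z(t))$ generated by $\nu$ and the
kernels $P_s(\cdot,a(s))$. It is weakly continuous in $(\nu,a)$.

If all observations are drawn from $\lambda$, the $k$ observation-action paths
are independent with laws $Q^i$. Given these paths, the states have law
$\Gamma_\nu(\cdot|a)$. Up to time $t$, the true law has density
$\prod_{s,i}\rho_{s,i}$ with respect to this one. So, for bounded measurable
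$\varphi$, the expectation $E\,\varphi(z(t),a(t))$ equals
\[
\int\bigg[\int\varphi(z(t),a(t))\prod_{s\le t}\prod_{i\le k}
\rho_{s,i}(z(s),y_i(s))\,\Gamma_\nu(dz|a)\bigg]
\prod_{i\le k}Q^i(dy_i,da_i).
\]
This proves that the law depends only on the $Q^i$ and is affine in each.

Let $\varphi$ be bounded and continuous. If the densities are also bounded and
continuous, the bracket is a bounded continuous function of $(\nu,y,a)$. In that
case continuity follows from weak convergence of product measures. We reduce the
general case to this one.

It suffices to let $\nu$ range over a compact set. Fix $\varepsilon>0$. By
Prokhorov's theorem, we can choose compact sets $C_0,\dots,C_t\subset\sE$
recursively so that $\nu(C_0)\ge1-\varepsilon$, and so that $P_s(z,a)$ gives
mass at least $1-\varepsilon$ to $C_{s+1}$ for all
$(z,a)\in C_s\times\sA^k$. Under any policies, the probability that
$z(s)\notin C_s$ for some $s\le t$ is at most $(t+1)\varepsilon$.

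Fix $s$ and $i$. The set $R_{s,i}(C_s)$ is compact in total variation. Bounded
continuous probability densities are dense among all probability densities in
$L^1(\lambda)$. Hence there are finitely many such densities $g_1,\dots,g_n$ for
which the $\varepsilon$-balls around the measures $g_l\lambda$ cover
$R_{s,i}(C_s)$. Put
\begin{gather*}
w_l(z)=\big(2\varepsilon-\|R_{s,i}(z)-g_l\lambda\|\big)^+,\qquad
w=\sum_lw_l,\\
\tilde\rho_{s,i}(z,y)=
\frac{\sum_lw_l(z)g_l(y)+(\varepsilon-w(z))^+g_1(y)}{\max\{w(z),\varepsilon\}}.
\end{gather*}
This function is bounded and jointly continuous, and it is a probability density
in $y$. On $C_s$ we have $w\ge\varepsilon$, so the kernel it defines is within
$2\varepsilon$ of $R_{s,i}$ there.

Run the systems with densities $\rho$ and $\tilde\rho$ together. As long as they
agree, couple their observations maximally and use the same draws for everything
else. They separate by time $t$ with probability at most
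$(t+1)(2k+1)\varepsilon$, uniformly in $\nu$ and in the policies. Thus
$E\,\varphi(z(t),a(t))$ is a uniform limit of continuous functions of
$(\nu,Q^1,\dots,Q^k)$, and so it is continuous. \qed

\begin{thebibliography}{99}\small

\bibitem{AB} C.~D. Aliprantis and K.~C. Border, \emph{Infinite Dimensional
Analysis}, 3rd ed., Springer, 2006.

\bibitem{BK} E.~Bayraktar and A.~D. Kara, Mean-field control with a common
hidden state under decentralized observations, arXiv:2606.19639, 2026.

\bibitem{BN} A.~Bressan and K.~T. Nguyen, Generic properties of first order mean
field games, arXiv:2210.14643, 2022.

\bibitem{CP20} G.~Carmona and K.~Podczeck, Pure strategy Nash equilibria of
large finite-player games and their relationship to non-atomic games,
\emph{J. Econom. Theory} 187 (2020), 105015.

\bibitem{CP21} G.~Carmona and K.~Podczeck, Strict pure strategy Nash equilibria
in large finite-player games, \emph{Theor. Econ.} 16 (2021), 1055--1093.

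\bibitem{Fis} M.~Fischer, On the connection between symmetric $N$-player games
and mean field games, \emph{Ann. Appl. Probab.} 27 (2017), 757--810.

\bibitem{Fort} M.~K. Fort, Jr., Essential and non essential fixed points,
\emph{Amer. J. Math.} 72 (1950), 315--322.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e and P.~E. Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, \emph{Commun. Inf. Syst.} 6 (2006), 221--252.

\bibitem{Kin} S.~Kinoshita, On essential components of the set of fixed points,
\emph{Osaka Math. J.} 4 (1952), 19--22.

\bibitem{Lac} D.~Lacker, On the convergence of closed-loop Nash equilibria to
the mean field game limit, \emph{Ann. Appl. Probab.} 30 (2020), 1693--1761.

\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.}
2 (2007), 229--260.

\bibitem{MW} P.~R. Milgrom and R.~J. Weber, Distributional strategies for games
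with incomplete information, \emph{Math. Oper. Res.} 10 (1985), 619--632.

\bibitem{Neu} B.~A. Neumann, Essential stationary equilibria of mean field games
with finite state and action space, arXiv:2010.09385, 2020.

\bibitem{NST} M.~Nutz, J.~San Martin and X.~Tan, Convergence to the mean field
game limit: a case study, \emph{Ann. Appl. Probab.} 30 (2020), 259--286.

\bibitem{SBR} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Approximate Nash
equilibria in partially observed stochastic games with mean-field interactions,
\emph{Math. Oper. Res.} 44 (2019), 1006--1033. We refer to the preprint
arXiv:1705.02036.

\bibitem{SBR2} N.~Saldi, T.~Ba\c{s}ar and M.~Raginsky, Partially observed
discrete-time risk-sensitive mean field games, arXiv:2003.11987, 2020.

\bibitem{SSY} S.~Sanjari, N.~Saldi and S.~Y\"uksel, Optimality of independently
randomized symmetric policies for exchangeable stochastic teams with infinitely
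many decision makers, \emph{Math. Oper. Res.} 48 (2023).

\bibitem{SC} N.~\c{S}en and P.~E. Caines, Mean field games with partial
observation, \emph{SIAM J. Control Optim.} 57 (2019).

\bibitem{Vil} C.~Villani, \emph{Optimal Transport: Old and New}, Springer, 2009.

\bibitem{Wit} H.~S. Witsenhausen, Equivalent stochastic control problems,
\emph{Math. Control Signals Systems} 1 (1988), 3--11.

\bibitem{YAY} B.~Yongacoglu, G.~Arslan and S.~Y\"uksel, Mean-field games with
finitely many players: independent learning and subjectivity, arXiv:2209.05703,
2022.

\bibitem{Yuk} S.~Y\"uksel, A universal dynamic program and refined existence
results for decentralized stochastic control, \emph{SIAM J. Control Optim.} 58
(2020), 2711--2739.

\bibitem{ZZY} X.~Zhang, X.~Zhang and W.~Yao, Partially observed mean field games
without perfect recall: optimality conditions and equilibria, arXiv:2609.00880,
2026.

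\end{thebibliography}
\end{document}
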